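# HIGH-DIMENSIONAL SEMI-SUPERVISED TREATMENT EFFECTS: OPTIMAL INFERENCE BEYOND THE PRODUCT RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an average treatment effect can be estimated when the nuisance estimates are too slow for doubly robust inference. The data consist of $n$ labeled observations and $m$ further observations of the covariates and the treatment. The covariate distribution is known. The outcome is linear in $p$ features, without sparsity, and the propensity score is not modeled. Pilot estimates of the two have errors $a$ and $b$. For polynomially small $b$ and polynomially growing $m$ and $p$, the minimax mean squared error has exact order

$$\min_{k\ge0}\Big\{\frac1n\Big(1+\frac p{n+m}\Big)^k+a^2b^{2k+2}\Big\}.$$

The familiar product rate is the term $k=0$, and every other term is optimal in some regime. When $p=O(n+m)$ we also find the exact efficiency bound. It is a step function of the nuisance rates, whose values are the iterates of an explicit matrix recursion. A leverage-weighted estimator attains it and yields valid confidence intervals. The results hold for every covariate distribution satisfying moment conditions and every pilot satisfying overlap.

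**Keywords:** Double robustness, Efficiency bound, Higher-order influence functions, Minimax risk.

## 1. INTRODUCTION

Observational databases often record covariates for a very large population, treatments for a part of it, and outcomes for only a small subset. The standard way to estimate a treatment effect from such data is to fit an outcome regression and a propensity score and to combine them in a doubly robust estimator. If the two fits have errors $a$ and $b$, the resulting error is of order $n^{-1/2}+ab$.

Zhang and Bradic (2019, Theorem 6) proved this guarantee for a high-dimensional linear outcome model with $n$ labeled and $m$ unlabeled observations. They obtained asymptotic normality for consistent fits with $ab=o(n^{-1/2})$. They also argued that abundant covariate information should make room for dense models and generic machine learning fits. For such fits, however, the product condition can easily fail. Is the product rate then a real barrier? If it is not, what is the best possible variance?

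We answer both questions in the ideal semi-supervised setting, in which the covariate distribution is known. Write $N=n+m$.

First, we find the minimax rate, with no logarithmic gap. The product rate is optimal exactly when $na^2b^2=O(1+p/N)$. Otherwise it can be improved by successive corrections, each of which multiplies the bias by $b$ and the variance by $1+p/N$. We prove that no estimator can improve on this exchange, at any order.

Second, we find the exact constant when $p=O(N)$. Estimation at the rate $n^{-1/2}$ is then possible for every polynomially small $b$, but the classical efficiency bound need not be attainable. For example, take Gaussian covariates, $p=N$, pilot propensity $1/2$ and noise variance $\sigma^2$. Let $a=b=n^{-\nu}$, where $0<\nu<1/2$ and $1/(2\nu)$ is not an integer. Then

$$n\times\text{minimax mean squared error}\ \longrightarrow\ 4\sigma^2\Big\lfloor\frac1{2\nu}\Big\rfloor. \tag{1}$$

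The classical bound is $4\sigma^2$. The well-known requirement that the nuisance errors be smaller than $n^{-1/4}$ is thus the first of infinitely many thresholds, $n^{-1/4},n^{-1/6},n^{-1/8},\dots$, each with an exact cost.

### 1.1. Related Work

Semi-supervised inference for a mean was developed by Zhang, Brown and Cai (2019) and extended to high dimensions and treatment effects by Zhang and Bradic (2019). The product condition is central to double machine learning (Chernozhukov et al., 2018).

We measure optimality over neighborhoods of fixed pilot estimates, following Balakrishnan et al. (2023). Jin and Syrgkanis (2024) showed that the product rate is optimal for treatment effects when neither nuisance function is restricted. Bonvini et al. (2024) obtained improvements under additional smoothness. These lower bounds do not apply when the outcome is linear in a given set of features. Athey et al. (2018) dispense with a propensity model in that case, but need a very sparse outcome.

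For dense models with $p$ proportional to $n$, Yadlowsky (2022) and Jiang et al. (2025) describe the variance inflation of standard estimators. Celentano and Wainwright (2023) and Chen et al. (2024) construct consistent and $\sqrt n$-consistent estimators, respectively, allowing $p>n$. They use a known covariance, Gaussian or Gaussian-like covariates, and a generalized linear propensity model. We impose no propensity model, allow general covariates, and prove matching lower bounds. Section 3.1 discusses the origins of our tools.

### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and put $\rho=1+p/N$. Constants $c,C>0$ may depend on $\sigma$, on the fixed order $k$ and on the constants in our conditions. All other quantities, including the covariate distribution, may change with $n$.

For a random scalar, vector or matrix $\xi$ and a number $x$, we write $\xi\prec x$ if $(\mathbb E\|\xi\|^q)^{1/q}\le C_qx$ for every $q\ge1$. Such bounds can be multiplied, by Hölder's inequality.

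### 1.3. Organization

Section 2 introduces the model and the estimators. Section 3 gives the minimax rate and the efficiency bound. Section 4 evaluates the bound and identifies a dimension threshold. Proofs are in Appendix A.

## 2. EFFICIENT ESTIMATION OF THE TREATMENT EFFECT

Let $(X_i,D_i,Y_i)$, $i\le N$, be independent copies of $(X,D,Y)$, with $X\in\mathbb R^{p-1}$ and $D\in\{0,1\}$. We observe every pair $O_i=(X_i,D_i)$, and we observe $Y_i$ for $i\le n$. The case $m=0$ is allowed. The law $\mathbb P_X$ is known and has a nonsingular covariance. Put

$$Z=\begin{pmatrix}1\\ (\operatorname{Cov}X)^{-1/2}(X-\mathbb EX)\end{pmatrix},\qquad \mu=\mathbb EZ=(1,0,\dots,0)^\top .$$

Then $\mathbb EZZ^\top=I$ and $\mu^\top Z=1$. The outcome model is

$$Y=\beta_D^\top Z+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,D)=0,\qquad \mathbb E(\varepsilon^2\mid X,D)\le\sigma^2, \tag{2}$$

with $\sigma>0$ fixed. The target is $\delta=\mu^\top(\beta_1-\beta_0)$, which is the average treatment effect under unconfoundedness. The propensity score is $e(X)=\mathbb P(D=1\mid X)$.

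We are given pilots $\bar\beta_0,\bar\beta_1,\bar e$, treated as fixed. They may come from any method trained on separate data. Let $\mathcal P(a,b)$ be the set of laws with marginal $\mathbb P_X$ that satisfy (2) and

$$\max_{w\in\{0,1\}}\|\beta_w-\bar\beta_w\|\le a,\qquad \|e-\bar e\|_{L^2}\le b,\qquad c_0\le e\le1-c_0 ,$$

where $c_0>0$ is fixed. These are the error measures used by Zhang and Bradic (2019). The minimax risk is

$$\mathcal R=\inf_{\hat\delta}\sup_{\mathcal P(a,b)}\mathbb E(\hat\delta-\delta)^2 .$$

### 2.1. Choice of the weights

Fix an arm $w$. Write $D^w=\mathbb 1\{D=w\}$, $\bar e_1=\bar e$ and $\bar e_0=1-\bar e$, and define $e_w$ in the same way. Let $\theta_w=\beta_w-\bar\beta_w$.

To motivate the construction, suppose that we estimate $v^\top\theta_w$ by averaging the pilot residuals in arm $w$ with a weight $f(X)$ such that $\mathbb E[\bar e_wfZ]=v$. The bias is $\theta_w^\top\mathbb E[(e_w-\bar e_w)fZ]$. This is again a linear functional of $\theta_w$, and its loading can be estimated from all $N$ observations. We can therefore subtract an estimate of the bias and repeat.

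Suppose that $j$ corrections give variance $\sigma^2v^\top\Gamma_j^{-1}v/n$ for each loading $v$. Then $j+1$ corrections give approximately

$$\frac{\sigma^2}n\,\mathbb E\Big[\bar e_wf^2\Big\{1+\frac{1-\bar e_w}N\,Z^\top\Gamma_j^{-1}Z\Big\}\Big].$$

Minimizing over $f$ suggests the recursion

$$\ell_0=1,\qquad \Gamma_j=\mathbb E\Big[\frac{\bar e_w(X)ZZ^\top}{\ell_j(X)}\Big],\qquad \ell_{j+1}(X)=1+\frac{1-\bar e_w(X)}N\,Z^\top\Gamma_j^{-1}Z . \tag{3}$$

Set $\psi_j(X)=\Gamma_j^{-1}Z/\ell_j(X)$, so that $\mathbb E[\bar e_wZ\psi_j^\top]=I$. We add a subscript $w$ when both arms are involved. The efficiency bounds will be

$$V_k=\sigma^2\big(\mu^\top\Gamma_{1,k}^{-1}\mu+\mu^\top\Gamma_{0,k}^{-1}\mu\big). \tag{4}$$

Here $V_0$ is the classical bound for the homoscedastic linear model.

### 2.2. The estimator

Fix $k\ge0$ and put $A_{j,i}=\{D_i^w-\bar e_w(X_i)\}Z_i\psi_j(X_i)^\top$. Let $U_0^{(-i)}=\mu$. For $1\le j\le k$, let $U_j^{(-i)}$ be the average of

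$$A_{k-j+1,i_j}\cdots A_{k-1,i_2}A_{k,i_1}\,\mu$$

over all distinct $i_1,\dots,i_j\in\{1,\dots,N\}\setminus\{i\}$. Define

$$W_{w,i}=D_i^w\sum_{j=0}^k(-1)^j\psi_{k-j}(X_i)^\top U_j^{(-i)},\qquad \hat\tau_w=\mu^\top\bar\beta_w+\frac1n\sum_{i=1}^nW_{w,i}(Y_i-\bar\beta_w^\top Z_i). \tag{5}$$

The estimator of order $k$ is $\hat\delta_k=\hat\tau_1-\hat\tau_0$. It does not use $\sigma$.

### 2.3. Asymptotic inference

The variance estimate and confidence interval are

$$\hat V=\frac1n\sum_{i=1}^n(W_{1,i}-W_{0,i})^2(Y_i-\bar\beta_{D_i}^\top Z_i)^2,\qquad \hat\delta_k\pm z_{1-\alpha/2}\sqrt{\hat V/n}. \tag{6}$$

## 3. ASYMPTOTIC THEORY

**Condition 1.** *For every $q\ge1$ there is a constant $C_q$ such that*

$$\sup_{\|v\|=1}\mathbb E|v^\top Z|^q+\mathbb E(\sqrt p/\|Z\|)^q\le C_q .$$

**Condition 2.** *The pilot satisfies $2c_0\le\bar e\le1-2c_0$.*

**Condition 3.** *We have $n^{-1/2}\le a\le1$ and, for a constant $\eta>0$, $0<b\le n^{-\eta}$ and $\max(N,p)\le n^{1/\eta}$.*

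Condition 1 covers Gaussian covariates with any covariance, and linear transformations of independent standardized variables with bounded moments of each order. It does not require independence, symmetry or concentration of $\|Z\|$. Condition 3 allows $a=1$, so the outcome pilot need not be consistent.

**Theorem 1.** *Let Conditions 1–3 hold and let $n\to\infty$.*

*(i) The minimax risk satisfies*

$$\mathcal R\asymp\min_{k\ge0}\Big\{\frac{(1+p/N)^k}{n}+a^2b^{2k+2}\Big\}, \tag{7}$$

*and this rate is attained by $\hat\delta_k$ for some $k\le1/(2\eta)$.*

*(ii) Suppose that $p=O(N)$, that $a\to0$, and that a fixed $k\ge0$ satisfies*

$$\sqrt n\,ab^{k}\to\infty,\qquad \sqrt n\,ab^{k+1}\to0 .$$

*Then $n\mathcal R/V_k\to1$, and $\hat\delta_k$ attains this risk.*

In particular, under these conditions the parametric rate is attainable if and only if $\min(p/N,\sqrt n\,ab)=O(1)$. For an example with $p\gg n$, take $m=0$, $p\asymp n^{6/5}$, $a=1$ and $b=n^{-1/10}$. The product bound on the estimation error is $n^{-1/10}$. The optimal error is $n^{-3/10}$, attained with $k=2$.

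Section 3.2 gives the upper bounds in Theorem 1, and Section 3.3 gives the lower bounds.

### 3.1. Theoretical background

Repeated bias correction by U-statistics is the method of higher-order influence functions of Robins et al. (2008, 2017). The orders of the bias and variance in our upper bound are those familiar from that theory. Recent refinements include Liu et al. (2026) and Chang and Kuchibhotla (2026). What we add on the side of estimation is the weighting (3), which optimizes the variance at each order. The recursion resembles an iteration of the fixed-point equations for sample covariance matrices (Silverstein and Bai, 1995).

The main contribution is the lower bounds. Robins et al. (2009) proved lower bounds that capture the interaction of two nuisance errors. For regression with an unknown covariance, Verzelen and Gassiat (2018), Kong and Valiant (2018) and Lu (2026) proved lower bounds for quadratic or linear functionals. The idea of matching spectral moments, which we use for Theorem 4, comes from that literature. Here $\mathbb P_X$ is fixed and need not be Gaussian, and both arms reveal information about the propensity. To our knowledge, neither the optimality of (7) at all orders nor the constants (4) for $k\ge1$ were known.

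Our method bounds the Fisher information of a high-dimensional mixture directly. Repeated Gaussian integration by parts turns its score into a sum over walks on the observations. This device is related to the random walk representation of Brydges, Fröhlich and Spencer (1982).

### 3.2. Upper bounds and asymptotic normality

**Theorem 2.** *Let Conditions 1 and 2 hold, with $a,b\le1$ and $N\ge2k+2$. Then*

$$\sup_{\mathcal P(a,b)}\mathbb E(\hat\delta_k-\delta)^2\le\frac{V_k}n\big\{1+C(a^2+b+N^{-1/2})\big\}+Ca^2b^{2k+2},\qquad V_k\asymp\rho^k .$$

**Theorem 3.** *Let Conditions 1–3 hold, with $p=O(N)$, $a\to0$ and $\sqrt n\,ab^{k+1}\to0$. Along any sequence of laws in $\mathcal P(a,b)$ with $\mathbb E(\varepsilon^2\mid X,D)\ge c$ and $\mathbb E(\varepsilon^4\mid X,D)\le C$,*

$$\sqrt n(\hat\delta_k-\delta)/\hat V^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

The interval (6) is therefore valid under heteroscedastic errors.

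**Remark 1.** A polynomially large pool of covariates can replace $\mathbb P_X$. Suppose that the $N$ units belong to an i.i.d. pool of size $N'$ and that $\|\beta_1-\beta_0\|=O(1)$. Use the empirical law of the pool in place of $\mathbb P_X$. Given the unordered pool, the data are within $N^2/N'$ in total variation of an i.i.d. sample with that covariate law, and the pool's treatment effect is $\delta+O_P(N'^{-1/2})$.

For fixed $k$, the proofs of Theorems 2 and 3 use finitely many moments. For even $q$, the empirical $q$th moment of $v^\top Z$ has error $O_P(\sqrt{p^q/N'})$, uniformly over unit $v$. Markov's inequality transfers the remaining bounds. Hence, when $N'$ is a sufficiently large power of $n$, the rate in Theorem 2 holds in probability and Theorem 3 remains valid.

### 3.3. Lower bounds

**Theorem 4.** *Under Conditions 1–3, for each fixed $k\ge0$ and all large $n$,*

$$\mathcal R\ge c\min\{a^2b^{2k},\ \rho^k/n\}.$$

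**Theorem 5.** *Under Conditions 1–3, if $p=O(N)$ and $\sqrt n\,ab^k\to\infty$ for a fixed $k\ge0$, then*

$$\liminf_{n\to\infty}n\mathcal R/V_k\ge1 .$$

Both bounds hold over all estimators, for each individual $\mathbb P_X$ and each pilot, and already for Gaussian errors. They also apply when $\mathbb P_X$ is unknown, as in Zhang and Bradic (2019).

## 4. THE COST OF SLOW NUISANCE ESTIMATES

Slower pilots lead to larger $k$. Whether the cost remains bounded depends on the expected odds of treatment, through

$$\gamma^*=\min\Big\{\mathbb E\frac{\bar e(X)}{1-\bar e(X)},\ \mathbb E\frac{1-\bar e(X)}{\bar e(X)}\Big\}.$$

**Condition 4.** *As $t\downarrow0$, $\sup_{\|v\|=1}\mathbb P(|v^\top Z|\le t)\to0$ uniformly in $n$.*

This holds for Gaussian covariates, for example, and is used only in the next theorem.

**Theorem 6.** *Let Conditions 1 and 2 hold and let $p=O(N)$. Then $V_k$ is nondecreasing in $k$.*

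*(i) If $\bar e$ is a fixed constant, $p/N\to\gamma$ and $\|Z\|^2/p\to1$ in probability, then*

$$V_k\to\sigma^2\sum_{w=0}^1\frac1{\bar e_w}\sum_{j=0}^k\Big(\gamma\,\frac{1-\bar e_w}{\bar e_w}\Big)^j .$$

*(ii) Assume Condition 4. If $p/N\le\gamma^*-c$, then $V_k$ is bounded uniformly in $k$ and $n$. If $p/N\ge\gamma^*$, then $V_k\to\infty$ as $k\to\infty$, uniformly in $n$.*

*(iii) Assume Condition 4, $p/N\ge\gamma^*$, $N\le n^C$ and $n^{-1/2+c}\le a\le1$. Then $\mathcal R=O(1/n)$ if and only if $b=O(n^{-\eta})$ for some $\eta>0$.*

Taking $\bar e=1/2$ and $\gamma=1$ in (i) gives $V_k\to4\sigma^2(k+1)$, which yields (1). In that example each arm has only about $p/2$ covariate vectors, so neither least squares nor exact balancing is available.

Part (iii) says exactly what must be asked of the propensity pilot above the threshold. Every polynomial rate suffices, and no slower rate does.

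## 5. DISCUSSION

With a linear outcome model, unlabeled observations change the optimal rate as well as the variance. Knowledge of $\mathbb P_X$ allows the propensity error to be raised to any fixed power. Unlabeled treatment records reduce the cost of doing so, through the ratio $p/(n+m)$.

The results assume that (2) is correct, and the lower bounds do not exclude gains from further structure such as exact sparsity. For $p\gg N$, and at the boundaries $ab^k\asymp n^{-1/2}$, we determine the rate but not the constant. We also leave open the smallest covariate pool that suffices in Remark 1, and the choice of $k$ when no bound on the pilot errors is available.

## REFERENCES

- Athey, S., G. W. Imbens, and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. *J. R. Stat. Soc. B* 80, 597–623.
- Balakrishnan, S., E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. *arXiv:2305.04116*.
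- Bonvini, M., E. H. Kennedy, O. Dukes, and S. Balakrishnan (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. *arXiv:2405.08525*.
- Brydges, D., J. Fröhlich, and T. Spencer (1982). The random walk representation of classical spin systems and correlation inequalities. *Comm. Math. Phys.* 83, 123–150.
- Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158, 75–94.
- Celentano, M. and M. J. Wainwright (2023). Challenges of the inconsistency regime: novel debiasing methods for missing data models. *arXiv:2309.01362*.
- Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. *arXiv:2604.01470*.
- Chen, X., L. Liu, and R. Mukherjee (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. *arXiv:2408.06103*.
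- Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.
- Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.
- Jiang, K., R. Mukherjee, S. Sen, and P. Sur (2025). A new central limit theorem for the augmented IPW estimator: variance inflation, cross-fit covariance and beyond. *Ann. Statist.* 53.
- Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. *arXiv:2402.14264*.
- Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems* 31.
- Liu, N., C. Li, Y. Gu, and L. Liu (2026). Stabilized higher-order influence functions: statistical theory of a class of bilinear forms. *arXiv:2607.04743*.
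- Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. *arXiv:2610.06875*.
- Robins, J., L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.
- Robins, J., E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.
- Robins, J., L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 1951–1987.
- Silverstein, J. W. and Z. D. Bai (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.* 54, 175–192.
- Verzelen, N. and E. Gassiat (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.
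- Yadlowsky, S. (2022). Explaining practical differences between treatment effect estimators with high dimensional asymptotics. *arXiv:2203.12538*.
- Zhang, A., L. D. Brown, and T. T. Cai (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* 47, 2538–2566.
- Zhang, Y. and J. Bradic (2019). High-dimensional semi-supervised learning: in search for optimal inference of the mean. *arXiv:1902.00772*.

## APPENDIX A. PROOFS OF THE MAIN RESULTS

For a deterministic matrix $H$ with $\|H\|\le C$ and for $i\ne i'$, Condition 1 gives

$$Z_i\prec\sqrt p,\qquad \|Z_i\|^{-1}\prec p^{-1/2},\qquad Z_i^\top HZ_{i'}\prec\sqrt p,\qquad Z_i^\top HZ_i\prec p. \tag{8}$$

Call a function $f(O_1,\dots,O_r)$ *degenerate* if it integrates to zero in each argument when the others are fixed.

**Lemma 1.** *Let $f$ be degenerate, with scalar or vector values, and let $\mathcal I$ be a set of $r$-tuples with distinct entries. For $q\ge2$,*

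$$\Big\|\sum_{\mathcal I}f(O_{i_1},\dots,O_{i_r})\Big\|_{L^q}\le C_{q,r}|\mathcal I|^{1/2}\|f\|_{L^q}.$$

*Proof.* After splitting $\mathcal I$ into $r!$ parts, we may assume that the tuples are increasing. Grouping them by their last index gives martingale differences $d_i$. The Hilbert space inequality of Burkholder (1988), followed by Minkowski's inequality, gives $\|\sum d_i\|_{L^q}^2\le C_q\sum\|d_i\|_{L^q}^2$. To bound $d_i$, condition on $O_i$ and use induction on $r$. ∎

We also apply Lemma 1 conditionally on other variables.

**Lemma 2.** *For fixed $j$, we have $\ell_j\prec\rho^j$, $1/\ell_j\prec\rho^{-j}$ and $c\rho^{-j}I\preceq\Gamma_j\preceq C\rho^{-j}I$. Thus $\psi_j$ is the product of a scalar $\prec1$ and a vector $H_jZ$, with $H_j$ deterministic and $\|H_j\|\le C$.*

*Proof.* The bounds for $\ell_0$ are trivial. Assume them for $\ell_j$. For a unit vector $v$,

$$\mathbb E[(v^\top Z)^2/\ell_j]\le C\rho^{-j},\qquad \mathbb E[(v^\top Z)^2\ell_j]\le C\rho^j .$$

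The product of these expectations is at least one, by Cauchy–Schwarz. With Condition 2 this proves the bounds for $\Gamma_j$.

It follows that $\ell_{j+1}\asymp1+\rho^j\|Z\|^2/N$. This lies between $\min(1,\|Z\|^2/p)$ and $\max(1,\|Z\|^2/p)$ times $1+\rho^jp/N\asymp\rho^{j+1}$. Now use (8). ∎

The next lemma is used for both the upper and the lower bound.

**Lemma 3.** *Fix an arm and any propensity $e$. In the definition of $A_{j,i}$, replace $D^w-\bar e_w$ by a function $\omega(O)$ with $|\omega|\le C$, and define $U_j^{(-i)}$ and $W_{w,i}$ accordingly. Put*

$$d=\|e-\bar e\|_{L^2}+\|\omega-(D^w-\bar e_w)\|_{L^2},\qquad \Delta_j=\mathbb EA_{j,i}.$$

*Then $\|\Delta_j\|\le Cd$, $U_j^{(-1)}\prec\rho^{j/2}$, $W_{w,1}\prec\rho^{k/2}$, and*

$$\big|\mathbb EW_{w,1}^2-\mu^\top\Gamma_k^{-1}\mu\big|\le C\rho^k(d+N^{-1/2}).$$

*Proof.* We have $\|\mathbb E(\omega\mid X)\|_{L^2}\le d\le C$, so $\|\Delta_j\|\le Cd$. Put $\tilde A_{j,i}=A_{j,i}-\Delta_j$. For deterministic $v$, $\tilde A_{j,i}v\prec\sqrt p\|v\|$.

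Expand $U_j=U_j^{(-1)}$ using $A=\tilde A+\Delta$. A term with $r$ centered factors is the average of a degenerate function that is $\prec d^{j-r}p^{r/2}$. By Lemma 1 the term is $\prec d^{j-r}(p/N)^{r/2}$. If $\tilde U_j$ denotes the fully centered term, then

$$U_j\prec\rho^{j/2},\qquad U_j-\tilde U_j\prec d\rho^{j/2}.$$

Independence from $O_1$ gives $W_{w,1}\prec\rho^{k/2}$.

Define

$$M_j=\mathbb E[\bar e_w\psi_j\psi_j^\top],\qquad \mathcal T_j(H)=N^{-1}\mathbb E[\bar e(1-\bar e)(Z^\top HZ)\psi_j\psi_j^\top].$$

The vectors $\tilde U_j$ are mutually uncorrelated, and $\|\mathbb E[D^w\psi_j\psi_j^\top]-M_j\|\le Cd$. Therefore

$$\mathbb EW_{w,1}^2=\sum_{j=0}^k\mathbb E[\tilde U_j^\top M_{k-j}\tilde U_j]+O(d\rho^k).$$

Only pairs of tuples with the same set of indices contribute. The $j$th summand is thus $N^{-j}\{1+O(1/N)\}$ times the sum, over permutations $\varsigma$ of $\{1,\dots,j\}$, of

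$$\mathbb E\big[(\tilde A_{k-j+1,j}\cdots\tilde A_{k,1}\mu)^\top M_{k-j}\,\tilde A_{k-j+1,\varsigma(j)}\cdots\tilde A_{k,\varsigma(1)}\mu\big]. \tag{9}$$

Since $\|\mathbb E(\omega^2\mid X)-\bar e(1-\bar e)\|_{L^2}\le Cd$, for deterministic $H$ we have

$$\|\mathbb E[\tilde A_{l,i}^\top H\tilde A_{l,i}]-N\mathcal T_l(H)\|\le Cdp\|H\|,\qquad \|N\mathcal T_l(H)\|\le Cp\|H\|. \tag{10}$$

For the identity permutation, integrate out observations $j,j-1,\dots,1$ in turn. By (10), expression (9) equals

$$N^j\mu^\top\mathcal T_k\cdots\mathcal T_{k-j+1}(M_{k-j})\mu+O(dp^j).$$

For another permutation, let $r$ be the largest index that it moves. Integrating out $j,\dots,r+1$ leaves a central matrix of norm at most $Cp^{j-r}$. Factor out this bound, and expand the remaining $2r$ factors as $A-\Delta$.

A term that retains $s\ge1$ factors $A$ is a product of scalars $\prec1$ and $s-1$ bilinear forms as in (8). Only the form containing the central matrix can involve the same observation twice. This cannot happen when $s=2r$, because $\varsigma(r)\ne r$. Every term is therefore $\prec p^{r-1/2}$, and (9) is $O(p^{j-1/2})$. After division by $N^j$ this is $O(\rho^jN^{-1/2})$.

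Finally, (3) gives $\Gamma_0^{-1}=M_0$ and

$$\Gamma_j^{-1}=\mathbb E[\bar e_w\ell_j\psi_j\psi_j^\top]=M_j+\mathcal T_j(\Gamma_{j-1}^{-1}).$$

Hence $\sum_{j=0}^k\mathcal T_k\cdots\mathcal T_{k-j+1}(M_{k-j})=\Gamma_k^{-1}$, which completes the proof. ∎

**Proof of Theorem 2.** Put $\Omega_i=W_{1,i}-W_{0,i}$ and $G_w=n^{-1}\sum_{i\le n}W_{w,i}Z_i-\mu$. Then

$$\hat\delta_k-\delta=\frac1n\sum_{i=1}^n\Omega_i\varepsilon_i+\theta_1^\top G_1-\theta_0^\top G_0. \tag{11}$$

The first term is orthogonal to the others. Since $W_{1,i}W_{0,i}=0$, Lemma 3 bounds its second moment by $n^{-1}\{V_k+C\rho^k(b+N^{-1/2})\}$. Lemma 2 gives $V_k\asymp\rho^k$.

Because $\mathbb E[D^wZ\psi_j^\top]=I+\Delta_j$, the mean of $G_w$ telescopes:

$$\mathbb EG_w=(-1)^k\Delta_0\Delta_1\cdots\Delta_k\mu,\qquad \|\mathbb EG_w\|\le Cb^{k+1}. \tag{12}$$

For a unit vector $v$, expand $v^\top(G_w-\mathbb EG_w)$ by centering each factor $D_i^wZ_i\psi^\top$ and each factor $A$. A term with $r$ centered factors, $1\le r\le k+1$, has a degenerate kernel. This kernel is $\prec p^{(r-1)/2}$, because its leftmost centered factor is paired with a deterministic vector.

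If the labeled factor is centered, the term averages over at least $cnN^{r-1}$ tuples. Otherwise, for each $i$ it averages over at least $cN^r$ tuples. In both cases Lemma 1 gives the bound $n^{-1/2}(p/N)^{(r-1)/2}$. Thus

$$v^\top(G_w-\mathbb EG_w)\prec n^{-1/2}\rho^{k/2}. \tag{13}$$

Combine (11)–(13) with $\|\theta_w\|\le a$. ∎

**Proof of Theorem 3.** By (12) and (13), the last two terms in (11) are $o_P(n^{-1/2})$. The same bounds give $n^{-1}\sum W_{1,i}=1+\mu^\top G_1\to1$ in probability, so $n^{-1}\sum\Omega_i^2\ge1-o_P(1)$. Hence

$$s^2:=n^{-1}\sum_{i\le n}\Omega_i^2\,\mathbb E(\varepsilon_i^2\mid O_i)\ge c-o_P(1).$$

Lemma 3 gives $\sum\Omega_i^4=O_P(n)$. Lyapunov's theorem, applied conditionally on $O_1,\dots,O_N$, shows that $\sum\Omega_i\varepsilon_i/(\sqrt ns)$ is asymptotically standard normal.

The conditional Chebyshev inequality gives $n^{-1}\sum\Omega_i^2\varepsilon_i^2=s^2+o_P(1)$. Also $n^{-1}\sum\Omega_i^2(\theta_{D_i}^\top Z_i)^2=O_P(a^2)$. Therefore $\hat V/s^2\to1$ in probability. ∎

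**A family of priors.** Both lower bounds use the following construction, with $\chi=0$ or $\chi=1$.

Choose a smooth function $\varphi:\mathbb R\to[1-c_0,1+c_0]$ with bounded derivatives. On $[-c_0/2,c_0/2]$, let $\varphi(h)=1+h$ if $\chi=0$ and $\varphi(h)=\exp(h)$ if $\chi=1$. On this interval $\varphi''=\chi\varphi'$.

Fix $T\ge1$, scales $a_*\le a$ and $b_*\le b$, and a dimension $p'\le Cp$. The remaining ingredients are:

- vectors $u(x)\in\mathbb R^{p'}$ and symmetric matrices $Q(x)$ of bounded rank, with $u(X)\prec b_*$ and $Q(X)\prec b_*$;
- a diagonal matrix $R$ that commutes with every $Q(x)$, with $T\|R\|\le1/2$;
- vectors $v_w$ and matrices $B_w$, with $T\|v_w\|\le a/2$ and $\|B_w\|\le Ca_*/\sqrt{\max(N,p)}$.

Let $g,g'$ be independent $\mathcal N(0,I_{p'})$ vectors. For $|t|\le T$ put $\Lambda_t=(I-t^2R^2)^{1/2}$ and

$$h(x)=u(x)^\top(\Lambda_tg+tRg')+\tfrac12g^\top Q(x)g+\tfrac12g'^\top Q(x)g'.$$

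Given $(g,g')$, generate the data with independent $\mathcal N(0,\sigma^2)$ errors and

$$e=\bar e\,\varphi(h),\qquad \beta_w=\bar\beta_w+tv_w+B_wg'. \tag{14}$$

Then $c_0\le e\le1-c_0$, $|e-\bar e|\le C|h|$ and $h(X)\prec b_*$. By Condition 3, the event

$$\mathcal E=\{\max_{i\le N}|h(X_i)|\le c_0/2\}$$

fails with probability smaller than every power of $1/n$. A variable that vanishes on $\mathcal E$ and is $\prec n^C$ is therefore negligible in all the estimates below.

Let $I(t)$ be the Fisher information for $t$ in the law of the data, with $g,g'$ integrated out. Define

$$\zeta_i=\bar e(X_i)\varphi'(h(X_i))\frac{D_i-e(X_i)}{e(X_i)\{1-e(X_i)\}}.$$

These variables are bounded, and $\mathbb E(\zeta_i\mid X_i,g,g')=0$.

For a tuple $\mathbf i=(i_1,\dots,i_j)$ in $\{1,\dots,N\}^j$, let $\zeta_{\mathbf i}$ be the product of $\zeta_i$ over its *distinct* entries. Write $Q_i=Q(X_i)$ and $u_i=u(X_i)$, and put

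$$S_j=\sum_{\mathbf i}\zeta_{\mathbf i}\,Q_{i_j}\cdots Q_{i_2}Ru_{i_1}.$$

The sum runs over tuples with distinct entries if $\chi=0$, and over all tuples if $\chi=1$. Fix an integer $J>\max(k,2/\eta^2)$, so that $b_*^J\sqrt{Np}\to0$. Set

$$y_w=v_w+B_w\sum_{j=1}^{J-1}S_j .$$

**Lemma 4.** *If $S_J\prec b_*^J\sqrt N$, then, uniformly in $|t|\le T$,*

$$I(t)^{1/2}\le\Big\{\frac n{\sigma^2}\sum_{w=0}^1\mathbb E\big[D_1^w(Z_1^\top y_w)^2\big]\Big\}^{1/2}+o(1).$$

*Proof.* The vectors $\xi=\Lambda_tg'-tRg$ and $\xi'=\Lambda_tg+tRg'$ are again independent and standard normal. Since $R$ commutes with $Q$,

$$h=u^\top\xi'+\tfrac12\xi^\top Q\xi+\tfrac12\xi'^\top Q\xi',\qquad g'=\Lambda_t\xi+tR\xi'.$$

In particular $\nabla_\xi h=Q\xi$. At fixed $(g,g')$ we have $\partial_th=u^\top R\Lambda_t^{-1}\xi$.

Let $L$ be the likelihood given $(g,g')$, and put

$$\Xi_w=\nabla_{\beta_w}\log L=\sigma^{-2}\sum_{i\le n}D_i^w\varepsilon_iZ_i .$$

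For fixed data, $L$ and $\zeta_{\mathbf i}L$ are bounded smooth functions of $(g,g')$, and their first derivatives in $(t,g,g')$ grow at most polynomially. We may therefore differentiate under the Gaussian integral and integrate by parts. The score of the mixture is the conditional expectation, given the data, of

$$\partial_t\log L=\sum_w\Xi_w^\top v_w+S_1^\top\Lambda_t^{-1}\xi. \tag{15}$$

Multiplication by $\zeta_i$ changes the treatment factor of observation $i$ in $L$ into $(2D_i-1)\bar e(X_i)\varphi'(h(X_i))$. Hence, on $\mathcal E$,

$$\nabla_\xi(\zeta_{\mathbf i}L)=\zeta_{\mathbf i}L\Big\{\sum_{i\notin\mathbf i}\zeta_iQ_i\xi+\chi\sum_{i\in\mathbf i}Q_i\xi+\Lambda_t\sum_wB_w^\top\Xi_w\Big\},$$

where each distinct entry of $\mathbf i$ is counted once. Outside $\mathcal E$ there is an additional term of norm at most $CL\sum_{i\in\mathbf i}\|Q_i\xi\|$.

The vector $\Lambda_t^{-1}Q_{i_j}\cdots Q_{i_2}Ru_{i_1}$ depends only on the data and $t$. Apply Gaussian integration by parts in this direction, and sum over $\mathbf i$. Since $\Lambda_t$ commutes with each $Q_i$, we obtain

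$$\mathbb E[S_j^\top\Lambda_t^{-1}\xi\mid\text{data}]=\mathbb E\Big[S_{j+1}^\top\Lambda_t^{-1}\xi+\sum_w\Xi_w^\top B_wS_j+E_j\ \Big|\ \text{data}\Big].$$

Here $E_j$ vanishes on $\mathcal E$ and $E_j\prec N^j\sqrt p$, so $\|E_j\|_{L^2}\to0$.

Substitute this identity into (15) for $j=1,\dots,J-1$. The remainder $S_J^\top\Lambda_t^{-1}\xi$ is $\prec b_*^J\sqrt{Np}=o(1)$. Jensen's inequality gives

$$I(t)^{1/2}\le\Big\|\sum_w\Xi_w^\top y_w\Big\|_{L^2}+o(1).$$

The errors $\varepsilon_i$ are independent of $(g,g',O_1,\dots,O_N)$, and $y_w$ is symmetric in the $O_i$. Evaluating the norm proves the lemma. ∎

**Lemma 5.** *If $\lambda=\mu^\top(v_1-v_0)>0$ and $I(t)\le\bar I$ on $[-T,T]$, then*

$$\mathcal R^{1/2}\ge\lambda\Big\{(\bar I+\pi^2/T^2)^{-1/2}-CT\Big(\frac{a_*}a+\frac{b_*}b\Big)\Big\}-\frac{Ca_*}{\sqrt n}.$$

*Proof.* Give $t$ the density $T^{-1}\cos^2(\pi t/2T)$ on $[-T,T]$. Its Fisher information is $\pi^2/T^2$. The mixture density is continuously differentiable in $t$, and its score has mean zero by (15). The van Trees inequality (Gill and Levit, 1995) then states that every estimator $\hat t$ satisfies

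$$\mathbb E(\hat t-t)^2\ge(\bar I+\pi^2/T^2)^{-1}.$$

Under (14), $\delta=\bar\delta+\lambda t+\mu^\top(B_1-B_0)g'$, where $\bar\delta=\mu^\top(\bar\beta_1-\bar\beta_0)$. The last term has $L^2$ norm at most $Ca_*/\sqrt n$. Moreover, $\mathbb E\|B_wg'\|^2\le Ca_*^2$ and $\mathbb E\|e-\bar e\|_{L^2}^2\le Cb_*^2$. By Markov's inequality, the law (14) lies outside $\mathcal P(a,b)$ with probability at most $C(a_*^2/a^2+b_*^2/b^2)$.

Given $\hat\delta$, let $\hat t$ be the projection of $(\hat\delta-\bar\delta)/\lambda$ onto $[-T,T]$. Inside $\mathcal P(a,b)$ use

$$\lambda|\hat t-t|\le|\hat\delta-\delta|+|\mu^\top(B_1-B_0)g'|,$$

and outside use $|\hat t-t|\le2T$. Minkowski's inequality gives the claim. ∎

**Proof of Theorem 4.** First use no latent variables, with $a_*=b_*=0$, $T=1$, $v_1=\mu/(2\sqrt n)$ and $v_0=0$. Then $I(t)\le C$, and Lemma 5 gives

$$\mathcal R\ge c/n. \tag{16}$$

This settles the cases $k=0$ and $p<N$. Assume now that $k\ge1$ and $p\ge N$.

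*The prior.* Take $\chi=1$, $T=1$, $a_*=c_1a$ and $b_*=c_1b$, and put

$$\lambda=c_2\min\{a_*b_*^k,\ n^{-1/2}(p/N)^{k/2}\},$$

where $c_1,c_2\le1/2$ are chosen below. Split $\mathbb R^{p'}$ into $k$ blocks of size $p$. With $z=Z/\|Z\|$, define the following in block $l$, taking $Q$ block diagonal:

$$u=\frac{b_*\sqrt p}{\|Z\|}z,\qquad Q=\kappa_lzz^\top,\qquad R=R_lI,\qquad \kappa_l=\frac{lb_*}{1+lb_*}.$$

Set $v_1=\lambda\mu$ and $B_1g'=a_*p^{-1/2}\sum_lg'_l$, and set $v_0=0$, $B_0=0$. Choose $R_1,\dots,R_k$ to solve the Vandermonde system

$$a_*b_*^r\sum_{l=1}^kR_l(1+lb_*)\,l^{r-1}=(-1)^r\lambda,\qquad r=1,\dots,k. \tag{17}$$

Then $\|R\|\le C\lambda/(a_*b_*^k)\le Cc_2$. Fix $c_2$ so that this is at most $1/2$.

*The remainder.* Put $K_{ii'}=z_i^\top z_{i'}$. Then $K_{ii}=1$, and $K_{ii'}\prec p^{-1/2}$ for $i\ne i'$. Block $l$ of $S_j$ is

$$b_*R_l\kappa_l^{j-1}\sum_{\mathbf i}\zeta_{\mathbf i}\frac{\sqrt p}{\|Z_{i_1}\|}K_{i_1i_2}\cdots K_{i_{j-1}i_j}z_{i_j}.$$

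Group the tuples by their pattern of equal entries. Given $(g,g')$, each pattern has a degenerate kernel, because every distinct index carries exactly one factor $\zeta_i$. A pattern with $s$ distinct indices has at least $s-1$ factors $K$ with unequal subscripts. By Lemma 1 its sum is $\prec N^{s/2}p^{-(s-1)/2}\le\sqrt N$. Hence $S_J\prec b_*^J\sqrt N$.

*The cancellation.* Put $\Pi_0=1$. For $r\ge1$, put

$$\Pi_r=\sum\zeta_{\mathbf i}\frac{\|Z_1\|}{\|Z_{i_1}\|}K_{i_1i_2}\cdots K_{i_{r-1}i_r}K_{i_r1},$$

where the sum is over tuples such that no two consecutive entries of $(i_1,\dots,i_r,1)$ are equal. Each pattern has at most $r$ free indices and a kernel $\prec p^{-r/2}$. Lemma 1, applied given $(g,g',O_1)$, yields

$$\Pi_r\prec(N/p)^{r/2}. \tag{18}$$

In $Z_1^\top B_1S_j$, merge consecutive equal entries of each tuple. This does not change the summand. Each reduced tuple of length $r$ arises from $\binom{j-1}{r-1}$ tuples of length $j$.

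On $\mathcal E\cap\{D_1=1\}$ we have $\zeta_1=\varphi'(h(X_1))/\varphi(h(X_1))=1$. On this event, the reduced tuples of length $r$ that end in 1 contribute exactly $\Pi_{r-1}$, and the others contribute $\Pi_r$. Therefore

$$Z_1^\top y_1=\lambda+\sum_{r=1}^{J-1}\lambda_r(\Pi_r+\Pi_{r-1})=\sum_{r=0}^{J-1}(\lambda_r+\lambda_{r+1})\Pi_r, \tag{19}$$

where $\lambda_0=\lambda$, $\lambda_J=0$ and, for $1\le r<J$,

$$\lambda_r=a_*b_*\sum_{l=1}^kR_l\sum_{j=r}^{J-1}\binom{j-1}{r-1}\kappa_l^{j-1}.$$

The inner sum, extended to infinity, equals $\kappa_l^{r-1}(1-\kappa_l)^{-r}=(lb_*)^{r-1}(1+lb_*)$. By (17),

$$\lambda_r=(-1)^r\lambda+O(b_*^J)\quad(r\le k),\qquad |\lambda_r|\le Ca_*b_*^r\|R\|\le C\lambda\quad(r\ge k).$$

The coefficients of $\Pi_0,\dots,\Pi_{k-1}$ in (19) are thus $O(b_*^J)=o(n^{-1/2})$. By (18) and Lemma 4,

$$I(t)\le Cn\lambda^2(N/p)^k+o(1)\le C,$$

with a constant that does not depend on $c_1$.

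Choose $c_1$ small in Lemma 5. This gives $\mathcal R^{1/2}\ge c\lambda-Cn^{-1/2}$. Together with (16), it implies $\mathcal R\ge c\lambda^2$. Since $p/N\ge\rho/2$, the theorem follows. ∎

**Proof of Theorem 5.** We construct a prior whose score reproduces the weights (5). Fix $T$ and take $\chi=0$. Choose $a_*=o(a)$ and $b_*=o(b)$ such that $\sqrt n\,a_*b_*^k\to\infty$.

*The prior.* Put $s_w=2w-1$ and $F_{w,r}(X)=s_w\{1-\bar e(X)\}Z\psi_{w,r}(X)^\top$. For each arm $w$ and each $1\le j\le k$, introduce a chain of $j$ blocks of size $p$. Within the chain $(w,j)$:

- the first block of $u$ is $b_*N^{-1/2}F_{w,k}\mu$, and the other blocks vanish;
- the $(l+1,l)$ block of $Q$ is $b_*N^{-1}F_{w,k-l}$ for $l<j$, the $(l,l+1)$ block is its transpose, and the other blocks vanish;
- $R=R_{w,j}I$, where $R_{w,j}=s_w(-1)^j/(\sqrt n\,a_*b_*^j)$.

The matrix $Q$ has no entries between different chains. Let $g'_{w,j}$ be the last block of $g'$ in the chain $(w,j)$, and set

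$$v_w=\frac{s_w}{\sqrt n}\Gamma_{w,k}^{-1}\mu,\qquad B_wg'=\frac{a_*}{\sqrt N}\sum_{j=1}^k\Gamma_{w,k-j}^{-1}g'_{w,j}.$$

For $k=0$ there are no chains. Since $p=O(N)$ and $\|R\|\to0$, all requirements of the construction hold for large $n$. Also $\lambda=V_k/(\sigma^2\sqrt n)$.

*Expansion of $y_w$.* Fix $w$, and put $\omega_i=s_w\{1-\bar e(X_i)\}\zeta_i$. When $h(X_i)=0$ this equals $D_i^w-\bar e_w(X_i)$, so

$$|\omega_i-(D_i^w-\bar e_w(X_i))|\le C|h(X_i)|\prec b_*. \tag{20}$$

From now on, $A_{r,i}=\zeta_iF_{w,r}(X_i)$, $U_j^{(-1)}$ and $W_{w,1}$ are those of Lemma 3 with this $\omega$.

Call a vector a *word of length $r$* if it has the form

$$U^\circ=N^{-r}\sum_{i_1,\dots,i_r\text{ distinct}}A'_{i_r}\cdots A'_{i_1}\mu,$$

where the factor in each position is a fixed one of the matrices $A_{l,\cdot}$ or its transpose. Given $(g,g')$ the kernel is degenerate, so $U^\circ\prec(p/N)^{r/2}\le C$.

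Each block of $S_r$ in the chain $(w,j)$ is $R_{w,j}b_*^r\sqrt N$ times a sum of boundedly many words of length $r$. In particular, $S_J\prec b_*^J\sqrt N$. The last block vanishes for $r<j$. For $r=j$ it involves only the word

$$U_j^\circ=N^{-j}\sum_{i_1,\dots,i_j\text{ distinct}}A_{k-j+1,i_j}\cdots A_{k,i_1}\mu .$$

For any word and any deterministic $H$ with $\|H\|\le C$, split $Z_1^\top HU^\circ$ according to the position of the index 1.

- The tuples that omit 1 contribute $\prec1$.
- The tuples with $i_r=1$ contribute $\prec p/N$.
- The other tuples have $r-1$ free indices, and their kernels contain $r$ bilinear forms between different observations. By Lemma 1 they contribute $\prec N^{-r}N^{(r-1)/2}p^{r/2}\le CN^{-1/2}$.

Words of length $r>j$ carry an additional factor $b_*^{r-j}$. With $U_0^\circ=\mu$, it follows that

$$s_w\sqrt n\,Z_1^\top y_w-\sum_{j=0}^k(-1)^jZ_1^\top\Gamma_{k-j}^{-1}U_j^\circ\ \prec\ b_*. \tag{21}$$

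*The cancellation.* Put $x_j=\psi_{k-j}(X_1)^\top U_j^{(-1)}$, and work on the event $D_1^w=1$. In $Z_1^\top\Gamma_{k-j}^{-1}U_j^\circ$, the tuples that omit 1 give $\ell_{k-j}(X_1)x_j$. For $j\ge1$, those with $i_j=1$ give

$$N^{-1}\omega_1Z_1^\top\Gamma_{k-j}^{-1}Z_1\,x_{j-1}.$$

Both expressions are exact up to deterministic factors $1+O(1/N)$. By (3) and (20),

$$Z_1^\top\Gamma_{k-j}^{-1}U_j^\circ=\ell_{k-j}(X_1)x_j+\{\ell_{k-j+1}(X_1)-1\}x_{j-1},$$

up to an error $\prec b_*+N^{-1/2}$, where $x_{-1}=0$.

In the alternating sum, the coefficient of $x_j$ is $(-1)^j$. For $j<k$ this follows by cancellation, and for $j=k$ from $\ell_0=1$. Thus (21) gives

$$s_w\sqrt n\,D_1^wZ_1^\top y_w-W_{w,1}\ \prec\ b_*+N^{-1/2}.$$

*Conclusion.* Apply Lemma 3 conditionally on $(g,g')$. By (20), its quantity $d$ has expectation $O(b_*)$. Hence $\mathbb EW_{w,1}^2=\mu^\top\Gamma_{w,k}^{-1}\mu+o(1)$, and Lemma 4 gives $I(t)\le V_k/\sigma^4+o(1)$ uniformly in $t$. By Lemma 5,

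$$(n\mathcal R)^{1/2}\ge\frac{V_k}{\sigma^2}\Big(\frac{V_k}{\sigma^4}+\frac{\pi^2}{T^2}\Big)^{-1/2}-o(1).$$

Since $V_k\asymp1$, letting first $n$ and then $T$ tend to infinity proves the theorem. ∎

**Proof of Theorem 1.** Let $k$ be the smallest nonnegative integer with $a^2b^{2k+2}\le\rho^k/n$. Condition 3 gives $k\le1/(2\eta)$.

If $k=0$, both sides of (7) have order $1/n$, by Theorems 2 and 4.

If $k\ge1$, put $x=\min(\rho^k/n,\ a^2b^{2k})$. Every expression under the minimum in (7) is at least $x$, and one of those with index $k-1$ or $k$ is at most $2x$. Theorems 2 and 4 give $\mathcal R\asymp x$. This proves (i).

Part (ii) follows from Theorems 2 and 5. ∎

**Proof of Theorem 6.** The map $\ell_j\mapsto\ell_{j+1}$ preserves order, and $\ell_1\ge\ell_0$. Hence $\ell_j$ and $V_j$ are nondecreasing and $\Gamma_j$ is nonincreasing.

(i) Suppose that $\ell_j$ converges in probability to a constant $L_j$. Since $1/\ell_j\le1$, Cauchy–Schwarz gives $\|\Gamma_j-(\bar e_w/L_j)I\|\to0$. Then $\ell_{j+1}\to1+\gamma L_j(1-\bar e_w)/\bar e_w$ in probability. Induction from $L_0=1$ gives the formula.

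(ii) For a unit vector $v$ and $t>0$,

$$v^\top\Gamma_jv\ge2c_0t^2\{\mathbb E(1/\ell_j)-\mathbb P(|v^\top Z|\le t)\}.$$

By Condition 4, for each $x>0$ there is therefore a constant $c(x)>0$, free of $j$ and $n$, such that

$$\mathbb E(1/\ell_j)\ge x\quad\Longrightarrow\quad\Gamma_j\succeq c(x)I. \tag{22}$$

Put $o_w=\bar e_w/(1-\bar e_w)$, which is bounded away from zero and infinity. From (3),

$$\operatorname{tr}(\Gamma_j^{-1}\Gamma_{j+1})=N\,\mathbb E[o_w(1-1/\ell_{j+1})]. \tag{23}$$

The left side is at most $p$. If $p/N\le\gamma^*-c$, it follows that $\mathbb E(o_w/\ell_{j+1})\ge c$ for both arms and all $j$. Then (22) bounds $V_k$ uniformly.

If $p/N\ge\gamma^*$, take an arm with $N\mathbb Eo_w\le p$. By (23) and the inequality $\log y\le y-1$,

$$\log\det\Gamma_j-\log\det\Gamma_{j+1}\ge p-\operatorname{tr}(\Gamma_j^{-1}\Gamma_{j+1})\ge p\,\frac{\mathbb E(o_w/\ell_{j+1})}{\mathbb Eo_w}\ge c'p\,\mathbb E(1/\ell_{j+1}),$$

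where $c'$ depends only on $c_0$. Suppose that $\mathbb E(1/\ell_k)\ge x$. Summing over $j<k$, and using $\Gamma_0\preceq I$ and (22), gives $c'kx\le\log\{1/c(x)\}$. Thus $\mathbb E(1/\ell_k)\to0$ as $k\to\infty$, uniformly in $n$. Finally,

$$\mu^\top\Gamma_k^{-1}\mu\ge\frac1{\mu^\top\Gamma_k\mu}\ge\frac1{\mathbb E(1/\ell_k)}.$$

(iii) Sufficiency follows from Theorem 2 with a large fixed $k$.

If $b$ is not $O(n^{-\eta})$ for any $\eta>0$, then $b\ge n^{-o(1)}$ along a subsequence. Fix $k\ge1$. Along this subsequence, $\mathcal P(a,b)$ eventually contains $\mathcal P(a,n^{-c/(2k)})$, where $c$ is the constant in the lower bound on $a$. Theorem 5 applies to the smaller class, so $\liminf n\mathcal R/V_k\ge1$ along the subsequence. Since $k$ is arbitrary, (ii) shows that $n\mathcal R$ is unbounded. ∎
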